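# Lower Bounds for Estimating Community Boundaries under Noisy Connection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown vertical line $x=p$ splits $N$ uniform points of the unit square into two communities. Points at distance $r$ are joined independently, with probability $\varphi_N(r)$ within a community and $\psi_N(r)$ across the line. The locations and the graph are observed, and the two functions are known and agree beyond distance $1/4$. For hard connection radii, Ameen and Maitra determined when $p$ can be estimated consistently, and suggested that a statistical divergence should take the place of their geometric quantities for noisy rules. We construct examples showing that no condition asking an integrated divergence to be large can characterize consistency. For rules with bounded likelihood ratios, we prove lower and upper bounds on the error that come from one variational problem and differ by constants and an arbitrarily small change in its parameter. For arbitrary rules we give a necessary and sufficient condition for consistency. In particular, when the radii tend to zero, flipping edges with a small fixed probability raises the threshold of Ameen and Maitra by a logarithmic factor, whose sharp constant we find.

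## 1 Introduction

We ask how much of the known theory of boundary estimation in geometric graphs survives when connections are random. Let $X=(X_1,\dots,X_N)$ consist of independent uniform points of $[0,1]^2$. For a pair $e=\{i,j\}$, write $r_e=\|X_i-X_j\|$, and let $I_e$ be the open interval between the first coordinates of $X_i$ and $X_j$. We say that $e$ *covers* $q$ if $q\in I_e$.

Let $\varphi=\varphi_N$ and $\psi=\psi_N$ be known Borel functions from $[0,\infty)$ to $[0,1]$. Throughout, we assume that
$$\varphi_N=\psi_N\ \text{ on }(t_N,\infty),\qquad\text{for some } t_N\le 1/4 .$$
Under $\mathbb P_p$, the edge indicators $A_e$ are independent given $X$. The mean of $A_e$ is $\psi(r_e)$ if $e$ covers $p$, and $\varphi(r_e)$ otherwise. The statistician sees $X$ and $(A_e)$, and must locate $p\in(0,1)$.

**Remark (Hard radii).** The model of Ameen and Maitra [1] is the case $\varphi=\mathbf 1_{[0,R_N]}$, $\psi=\mathbf 1_{[0,R_N']}$. Put $a_N=|R_N^2-R_N'^2|$ and $b_N=|R_N^3-R_N'^3|$. They prove that consistent estimation is possible exactly when $N^2b_N\to\infty$, and that an error of order $1/N+1/(N^2a_N)$ is then attainable. Among their open directions is the extension to random connection rules [11], where they expect a divergence between the two connection laws to play the part of $a_N$ and $b_N$.

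### 1.1 Goals, estimator and main results

**Definition (Estimability).** As in [1], a sequence $(\varphi_N,\psi_N)$ is *estimable* if some estimator converges to $p$ in $\mathbb P_p$-probability for every fixed $p\in(0,1)$.

Pairs with $\varphi(r_e)=\psi(r_e)$ say nothing about $p$, and we discard them. Thus every pair considered below has $|I_e|\le r_e\le t_N$. Its likelihood ratio is
$$\ell_e=\frac{\psi(r_e)}{\varphi(r_e)}\ \text{ if }A_e=1,\qquad \ell_e=\frac{1-\psi(r_e)}{1-\varphi(r_e)}\ \text{ if }A_e=0,$$
with values in $[0,\infty]$. Set
$$K(q,s)=\prod_{e:\ q,s\in I_e}\ell_e .$$
Under $\mathbb P_q$, almost surely no factor of this product is zero. We call the model *regular* if both ratios defining $\ell_e$ always lie in $[e^{-B},e^B]$, for a constant $B$ independent of $N$.

**Estimator.** A pair with $\ell_e=\infty$ must cover $p$. Let $\widehat{\mathcal C}$ be the intersection of $(0,1)$ with the intervals of all such pairs, and let $K^\circ$ be $K$ with its infinite factors omitted. For $q\in\widehat{\mathcal C}$, put
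$$Y^+(q)=\int_{\widehat{\mathcal C}\cap(q,1)}K^\circ(q,s)\,ds,\qquad Y^-(q)=\int_{\widehat{\mathcal C}\cap(0,q)}K^\circ(q,s)\,ds .$$
Our estimator $\widehat p_N$ is a measurably chosen point of $\widehat{\mathcal C}$ at which $\min\{Y^+,Y^-\}$ is at least half of its supremum.

**Main results.** In a regular model, let $k(r)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(\psi(r))\,\|\,\mathrm{Ber}(\varphi(r)))$. On the half-plane $\{z\in\mathbb R^2:z_1>0\}$, restricted to $\|z\|\le1/4$, define the measure
$$\omega(dz)=N(N-1)(1-|z_2|)\,dz,$$
and let
$$G(u)=\int k(\|z\|)\min\{z_1,u\}\,\omega(dz).$$
Away from the sides of the square, this is the expected information in the pairs that cover $p$ but not $p+u$. For $\lambda>0$, define
$$\rho_N(\lambda)=\text{the largest maximizer of }\ u\,e^{-\lambda G(u)}\ \text{ on }[0,1].$$
The factor $u$ accounts for the number of false locations at distance $u$ from $p$, and the exponential for the evidence against them.

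**Theorem 1 (Error bounds).** *Suppose that the model is regular.*

*(a) For each $\lambda>1$ there is $c=c(B,\lambda)>0$ such that, for all $N\ge2$, every estimator $\widetilde p_N$ satisfies*
$$\int_{1/4}^{3/4}\mathbb P_p\Big(|\widetilde p_N-p|\ge c\big[N^{-1}+\rho_N(\lambda)\big]\Big)\,dp\ \ge\ c .$$

*(b) For each $\lambda,p,\delta\in(0,1)$ there is $C=C(B,\lambda,p,\delta)$ such that, whenever $t_N\le\min\{p,1-p\}$,*
$$\mathbb P_p\Big(|\widehat p_N-p|>C\big[N^{-1}+\rho_N(\lambda)\big]\Big)\le\delta .$$

Part (b) applies to every $p\in[1/4,3/4]$, and eventually to every $p$ if $t_N\to0$. The two bounds match whenever $\rho_N(\lambda)$ has the same order for some $\lambda<1$ and some $\lambda>1$.

Theorem 1 uses the whole function $G$. The next result shows that no single integrated divergence can replace it, even one allowed to depend on $N$ and on the distance.

**Theorem 2 (No divergence decides estimability).** *Let $D_N:[0,\infty)\times[0,1]^2\to[0,\infty]$ be any Borel functions, and put*
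$$\Phi_N(\varphi,\psi)=\int_0^\infty D_N\big(r,\varphi(r),\psi(r)\big)\,dr .$$
*There are regular models $(\varphi_N,\psi_N)$ and $(\varphi_N,\psi_N')$ such that the first is estimable, the second is not, and*
$$\Phi_N(\varphi_N,\psi_N)\le\Phi_N(\varphi_N,\psi'_N)\qquad\text{for every }N .$$
*All three functions can be taken nonincreasing, with $\psi_N,\psi_N'\le\varphi_N$.*

There is nevertheless an exact criterion, and it needs no regularity. Let
$$S_N=\int_{1/2}^1K(1/2,s)\,ds .$$

**Theorem 3 (Exact criterion).** *Let $\varphi_N,\psi_N$ be arbitrary, subject to agreeing beyond distance $1/4$.*

*(a) If $S_N\to\infty$ in $\mathbb P_{1/2}$-probability, then $\widehat p_N$ is consistent at every $p\in(0,1)$.*

*(b) Otherwise the model is not estimable.*

**Remark.** For hard radii, $S_N=\infty$ if some retained pair covers $1/2$, and $S_N=1/2$ otherwise. Noise changes this completely. Suppose that each indicator is flipped independently with a fixed probability $\nu\in(0,1/2)$, and that $t_N=\max\{R_N,R_N'\}\to0$. Corollary 11 shows that the threshold moves from $N^2b_N\asymp1$ to
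$$N^2b_N\sim\frac{3\log(1/t_N)}{2(1-2\nu)\log\frac{1-\nu}{\nu}} .$$

### 1.2 Related literature

The closest work is [1], which treats hard radii only. We use its reduction of pairs to intervals and its way of counting them. Its converse compares two fixed boundaries. That method cannot give our lower bounds, which hold even when any two fixed boundaries can be told apart (see Section 5).

In geometric block models with independently assigned labels, exact recovery is governed by a divergence averaged over distance [2, 5]. Theorem 2 shows that a geometric boundary behaves differently. The logarithmic cost of searching many locations is familiar from time-delay estimation, which Merhav [10] relates to the random energy model, and our competition between scales resembles Derrida's generalization of that model [4]. Search with noisy queries is studied in [8, 14], where the statistician designs the queries.

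As a function of $p$, our likelihood is a product of random pulses, as in multiplicative chaos [3, 6], and $S_N$ is a random analogue of Shepp's covering integral [12]. Conditioning on the pairs that cover $p$ follows the spine method of Lyons, Pemantle and Peres [9]. Exposing intervals from left to right is an idea from random covering [7], and $Y^\pm$ are relatives of the Shiryaev–Roberts statistic [13]. Unlike in the covering and chaos models, our intervals are dependent, because pairs share vertices.

## 2 Preliminaries: Sums and products over pairs

All families of pairs below are determined by $X$, and integrals in $s$ are over subsets of $[0,1]$. The constants $c,C>0$ may change from line to line and never depend on $N$. Let $z_e$ be the displacement from the left point of $e$ to its right point.

**Lemma 4 (Pair sums).** *(i) For Borel $f\ge0$ and $u\ge 0$,*
$$\mathbb E\sum_{e:\ p\in I_e,\ p\pm u\notin I_e}f(z_e)\le\int f(z)\min\{z_1,u\}\,\omega(dz).$$
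*Equality holds if $f$ vanishes on discarded displacements and on $\{z_1>\min\{p,1-p\}\}$. The expected sum of $f(z_e)$ over pairs whose left (or right) endpoint lies in a given interval of length $u$ is at most $u\int f\,d\omega$.*

*(ii) If $w\ge0$ is symmetric and bounded, and $U=\sum_{i<j}w(X_i,X_j)$, then*
$$\operatorname{Var}U\le\Big(\sup w+2N\sup_x\int w(x,x')\,dx'\Big)\,\mathbb EU .$$

*Proof.* (i) There are $N(N-1)$ choices of a left and a right vertex. For a given displacement $z$, the height of the left point ranges over an interval of length $1-|z_2|$. Its first coordinate ranges over an interval of length $\min\{z_1,u\}$, or $u$ for the last assertion. The sides of the square can only shorten this interval, and in the first assertion they do not if $z_1\le\min\{p,1-p\}$.

(ii) Terms indexed by disjoint pairs are independent. Each pair meets $2(N-2)$ others, and $\mathbb E[w(X_1,X_2)w(X_1,X_3)]\le\mathbb E[w(X_1,X_2)]\sup_x\int w(x,x')\,dx'$. ∎

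We next consider products. Write
$$h=1-\sqrt{\varphi\psi}-\sqrt{(1-\varphi)(1-\psi)}\in[0,1]$$
for the squared Hellinger distance between the two connection laws.

**Lemma 5 (Partial products).** *Work under $\mathbb P_p(\cdot\mid X)$. Let $e_1,\dots,e_n$ be distinct pairs covering $p$. Put $V_j=\prod_{i\le j}\ell_{e_i}^{-1}$ for $0\le j\le n$, and $\alpha=\prod_i(1-h(r_{e_i}))$. Then $\mathbb E\sqrt{V_n}=\alpha$, and:*

*(i) $\max_jV_j>y$ has probability at most $1/y$;*

*(ii) $\min_jV_j<1/4$ has probability at most $8\sum_ih(r_{e_i})$;*

*(iii) $\min_jV_j\ge\alpha^2/4$ has probability at least $\alpha^2/4$.*

*Proof.* A pair covering $p$ has $\mathbb E\ell_e^{-1}\le1$ and $\mathbb E\ell_e^{-1/2}=1-h(r_e)$. So $(V_j)$ and $(\sqrt{V_j})$ are nonnegative supermartingales, and (i) is the maximal inequality. Every stopping time $\tau\le n$ satisfies $\mathbb EV_\tau\le1$ and $\mathbb E\sqrt{V_\tau}\ge\alpha$.

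For (ii), stop when $V_j<1/4$, and apply Markov's inequality to
$$\mathbb E(1-\sqrt{V_\tau})^2\le2(1-\alpha)\le2\sum_ih(r_{e_i}).$$
For (iii), stop when $V_j<\alpha^2/4$. The Cauchy–Schwarz inequality gives
$$\alpha\le\mathbb E\sqrt{V_\tau}\le\alpha/2+\mathbb P\big(\min_jV_j\ge\alpha^2/4\big)^{1/2}.\qquad∎$$

Define
$$M_p(s)=\prod_{e:\ p\in I_e,\ s\notin I_e}\ell_e^{-1}.$$
A superscript $\mathcal E$ on $K$ or $M_p$ restricts the product to the family $\mathcal E$. Ordering pairs by their left or right endpoints, we obtain from Lemma 5(i) that
$$\mathbb P_p\Big(\sup_sM_p^{\mathcal E}(s)>y\Big)\le\frac2y,\qquad \mathbb P_p\Big(\inf_sK^{\mathcal E}(p,s)<\frac1y\Big)\le\frac2y. \tag{1}$$

For the rest of this section the model is regular. Then $k\le B$, and under either connection law,
$$|\mathbb E[\log\ell_e\mid X]|+\mathbb E[(\log\ell_e)^2\mid X]\le Ck(r_e). \tag{2}$$
Indeed, $k=\mathbb E_\psi[\log\ell+\ell^{-1}-1]$ and $-\mathbb E_\varphi\log\ell=\mathbb E_\varphi[\ell-1-\log\ell]$. Both integrands are comparable to $(\log\ell)^2$, and the two laws have bounded density with respect to each other.

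The function $G$ is nondecreasing, concave and continuously differentiable, with $G'(u)=\int_{z_1>u}k\,d\omega$. Put $\Gamma=G'(0)$. The next two lemmas handle the cases $\Gamma\ge N$ and $\Gamma\le N$.

**Lemma 6 (Steep profiles).** *If $\Gamma\ge N$, then $G(u)\ge\frac12(\Gamma u)^{1/3}-5B$ for $u\in[1/\Gamma,1]$, and $\rho_N(\lambda)\le C(B,\lambda)/N$.*

*Proof.* On a half-circle of radius greater than $2v$, the arc $\{z_1>v\}$ carries at least two thirds of the weight $1-|z_2|$. Displacements with $\|z\|\le2v$ contribute at most $2\pi BN^2v^2$ to $\Gamma$. Hence
$$G(v)\ge vG'(v)\ge\tfrac23\Gamma v-5BN^2v^3 .$$
Take $v=\min\{u,N^{-2/3}\}$. Since $\Gamma N^{-2/3}\ge\Gamma^{1/3}$, we have $\Gamma v\ge(\Gamma u)^{1/3}$, which proves the first claim.

As $G(1/\Gamma)\le1$, the number $x=\Gamma\rho_N(\lambda)$ satisfies $xe^{-\lambda G(x/\Gamma)}\ge e^{-\lambda}$. The first claim now bounds $x$. ∎

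**Lemma 7 (Uniform concentration).** *Suppose that $\Gamma\le N$. Let $(\mathcal E_u)$, with $u$ in a compact interval, be increasing or decreasing families of pairs covering $p$. Assume that membership of a pair depends only on its two locations. Put $T(u)=\sum_{e\in\mathcal E_u}\log\ell_e$, and suppose that $g(u)=\mathbb E_pT(u)$ is continuous with minimum $0$. Then, for $\theta\in(0,1)$ and $y\ge1$,*
$$\mathbb P_p\big(|T(u)-g(u)|\le\theta g(u)+y\ \text{ for all }u\big)\ge1-C(B,\theta)/y .$$

*Proof.* We may assume that the families increase. The function
$$U(u)=\mathbb E_p[T(u)\mid X]=\sum_{e\in\mathcal E_u}k(r_e)$$
is nondecreasing. Since $N\int_{\mathbb R^2}k(\|z\|)\,dz\le C\Gamma/N\le C$, Lemma 4(ii) gives $\operatorname{Var}U(u)\le Cg(u)$. Given $X$, the process $T-U$ runs through partial sums of independent centred variables. By (2), $\mathbb E(T(u)-U(u))^2\le Cg(u)$.

Let $\gamma=\theta/4$ and $g_j=(y/3)(1+\gamma)^j$. Choose $u_0<u_1<\cdots$ with $g(u_j)=g_j$ for as long as $g_j<\max g$, and let the next and last point be the right end of the interval. By the inequalities of Chebyshev and Kolmogorov, outside an event of probability $\sum_jC/(\gamma^2g_j)\le C/y$,
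$$|U(u_j)-g(u_j)|\le\gamma g_j\quad\text{and}\quad\sup_{u\le u_j}|T(u)-U(u)|\le\gamma g_j\qquad\text{for all }j .$$
Monotonicity of $U$ and $g$ then gives $|T-g|\le(1+2\gamma)g_0\le y$ up to $u_0$. On $[u_{j-1},u_j]$ it gives $|T-g|\le3\gamma g_j\le\theta g$. ∎

## 3 Two technical lemmas on localization

Neither lemma of this section needs regularity. The first bounds the error of $\widehat p_N$ using only the pairs that cover $p$. Define
$$\Delta_p(\varepsilon)=\frac{\int_{|s-p|>\varepsilon}M_p(s)\,ds}{\min\big\{\int_0^pM_p(s)\,ds,\ \int_p^1M_p(s)\,ds\big\}} .$$
The denominator is positive because $M_p=1$ near $p$.

**Lemma 8 (Localization).** $\ \mathbb P_p(|\widehat p_N-p|>\varepsilon)\le\mathbb E_p\min\{1,2\Delta_p(\varepsilon)\}$.

*Proof.* Condition on $X$ and on the indicators of the pairs covering $p$. This determines $\widehat{\mathcal C}$, which contains $p$, and $Y^\pm(p)$. Moreover,
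$$\mathbf 1_{\widehat{\mathcal C}}(s)K^\circ(p,s)=K^\circ(p,p)M_p(s),\qquad 0<K^\circ(p,p)<\infty. \tag{3}$$

Start from the integral $\int_{\widehat{\mathcal C}\cap(p+\varepsilon,1)}K^\circ(p,s)\,ds$. Reveal the pairs lying to the right of $p$ in increasing order of left endpoint, and at each step multiply the integrand by $\ell_e$ on $I_e$. These factors are finite and independent, with mean at most one. The successive integrals therefore form a nonnegative supermartingale.

Let $q>p+\varepsilon$. Once all pairs with left endpoint less than $q$ have been included, the integrand at $s>q$ equals $K^\circ(q,s)$. So the maximum of the supermartingale is at least $\sup_{q>p+\varepsilon}Y^+(q)$.

If $\widehat p_N>p+\varepsilon$, this supremum is at least $\frac12\min\{Y^+(p),Y^-(p)\}$. By the maximal inequality and (3), the conditional probability of that event is at most
$$\frac{2\int_{s>p+\varepsilon}M_p(s)\,ds}{\min\big\{\int_0^pM_p,\ \int_p^1M_p\big\}}.$$
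Adding the corresponding bound on the left proves the lemma. ∎

We will apply the lemma after splitting the pairs into families $\mathcal S$ and $\mathcal L$, with $|I_e|\le\varepsilon$ on $\mathcal S$. For $|s-p|>\varepsilon$, the factor $M_p^{\mathcal S}(s)$ is the product of $\ell_e^{-1}$ over all $e\in\mathcal S$ covering $p$. If that product vanishes, then $\Delta_p(\varepsilon)=0$. Otherwise it cancels, and
$$\Delta_p(\varepsilon)=\frac{\int_{|s-p|>\varepsilon}M^{\mathcal L}_p(s)\,ds}{\min_\pm\int_{\pm(s-p)>0}K^{\mathcal S}(p,s)M_p^{\mathcal L}(s)\,ds}. \tag{4}$$

The second lemma drives both lower bounds. It gives a condition under which a window containing no boundary has a fair chance of looking as if it contained one.

**Lemma 9 (False windows).** *Fix $X$, a family $\mathcal E$, an interval $J\subset(0,1)$ of length $\sigma$, and $C_1>0$. Define*
$$O_q=\Big\{\int_{J\cap(q,1)}K^{\mathcal E}(q,s)\,ds\le C_1\sigma\Big\},\qquad m=\frac1\sigma\int_J\mathbb P_q(O_q\mid X)\,dq,$$
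$$L(q)=\prod_{e\in\mathcal E:\ q\in I_e}\ell_e,\qquad Z=\frac1\sigma\int_JL(q)\,dq .$$
*If under $\mathbb Q$ the indicators in $\mathcal E$ are independent with means $\varphi(r_e)$, then*
$$\mathbb Q(Z\ge m/2)\ge \frac m{8C_1}.$$

*Proof.* Assume $m>0$, and let $q$ be interior to $J$. An infinite factor in $L(q)$ makes the integral in $O_q$ infinite, $\mathbb P_q$-almost surely. Hence $\mathbb P_q(O_q\mid X)=\mathbb E_{\mathbb Q}[L(q)\mathbf 1_{O_q}]$, and
$$\widetilde Z=\frac1\sigma\int_JL(q)\mathbf 1_{O_q}\,dq\le Z$$
has mean $m$.

Given the indicators of the pairs covering $q$, both $L(q)$ and $O_q$ are determined, and $L(s)$ has conditional mean at most $K^{\mathcal E}(q,s)$. Therefore
$$\mathbb E_{\mathbb Q}\widetilde Z^2\le\frac2{\sigma^2}\int_J\mathbb E_{\mathbb Q}\Big[L(q)\mathbf 1_{O_q}\int_{J\cap(q,1)}K^{\mathcal E}(q,s)\,ds\Big]dq\le2C_1m .$$
The Paley–Zygmund inequality completes the proof. ∎

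## 4 Proof of Theorem 1

**(a) (Lower bound.)** It suffices to prove the bound separately for $1/N$ and for $\rho=\rho_N(\lambda)$.

Put $v=1/(4N)$. The data under $\mathbb P_p$ and $\mathbb P_{p+v}$ can be coupled to agree unless a vertex lies between the two lines, which has probability at most $1/4$. So the two probabilities of an error of at least $v/2$ sum to at least $3/4$. Integrating over $p\in[1/4,3/4-v]$ gives the bound for $1/N$. By Lemma 6, we may now assume that $\Gamma<N$.

Set $\sigma=\rho/6$. Since $\rho$ is a maximizer,
$$G(\sigma)-G(u)\le G(\rho)-G(u)\le\lambda^{-1}\log(6\sigma/u),\qquad 0<u\le\sigma. \tag{5}$$
Concavity then gives
$$\sigma G'(\sigma)\le2\big(G(\sigma)-G(\sigma/2)\big)\le5. \tag{6}$$
Take any $[x,x+3\sigma]\subset[1/4,3/4]$, and put $J_1=[x,x+\sigma]$ and $J_2=[x+2\sigma,x+3\sigma]$. Let $\mathcal S$ consist of the pairs with $|I_e|\le\sigma$, and $\mathcal L$ of the rest. No interval from $\mathcal S$ meets both windows.

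Define $\mathbb Q$ by sampling $X$ as usual and then sampling the indicators independently. Those in $\mathcal S$ have means $\varphi(r_e)$, and those in $\mathcal L$ have their law under $\mathbb P_x$. For $q\in[x,x+3\sigma]$,
$$\frac{d\mathbb P_q}{d\mathbb Q}=L(q)W(q),$$
where $L$ is as in Lemma 9 with $\mathcal E=\mathcal S$, and
$$\log W(q)=\sum_{e\in\mathcal L:\ x\le\inf I_e<q}\log\ell_e\ -\sum_{e\in\mathcal L:\ x<\sup I_e\le q}\log\ell_e .$$

*Long intervals.* Given $X$, each of these two sums is a partial-sum process with independent terms. By Lemma 4(i) and (6), the expected total of $k(r_e)$ over the terms of either sum, up to $q=x+3\sigma$, is at most $3\sigma G'(\sigma)\le15$. By (2) and Doob's inequality, $\mathbb E_{\mathbb Q}\sup_q|\log W(q)|\le C$. Thus $\mathbb Q(\inf W\ge c_1)\ge0.99$ for some $c_1>0$, and so
$$\mathbb Q(\inf W\ge c_1\mid X)\ge1/2\qquad\text{with probability at least }0.98 .$$

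*Short intervals.* Fix $q\in J_1\cup J_2$. For $0<u\le\sigma$, Lemma 4(i) gives
$$\mathbb E_q\log K^{\mathcal S}(q,q+u)=\int_{z_1\le\sigma}k\,(z_1-u)_+\,d\omega\le G(\sigma)-G(u).$$
Choose $\theta\in(0,1)$ with $\beta=(1+\theta)/\lambda<1$. By Lemma 7 and (5), with $\mathbb P_q$-probability at least $0.99$,
$$K^{\mathcal S}(q,q+u)\le C(\sigma/u)^\beta\qquad\text{for all }u\in(0,\sigma].$$
The integral of the right side over $(0,\sigma]$ is $C_1\sigma$ for a constant $C_1$. Let $m_i,Z_i$ be the quantities of Lemma 9 for the window $J_i$. Then $\mathbb Em_i\ge0.99$, so $m_i\ge1/2$ with probability at least $0.98$.

*Conclusion.* Given $X$, the variables $Z_1$, $Z_2$ and $\inf W$ depend on disjoint sets of indicators. By Lemma 9,
$$\mathbb E_{\mathbb Q}\big[\min\{Z_1,Z_2\}\inf W\big]\ge0.94\cdot\frac{c_1}{4}\cdot\frac12\Big(\frac1{16C_1}\Big)^2=:c_2 .$$
The average of $\mathbb P_q$ over $J_i$ has density at least $Z_i\inf W$. Hence every event $E$ satisfies
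$$\int_{J_1}\mathbb P_q(E)\,dq+\int_{J_2}\mathbb P_q(E^c)\,dq\ge c_2\sigma .$$
Taking $E=\{\widetilde p_N>x+3\sigma/2\}$ yields
$$\int_x^{x+3\sigma}\mathbb P_q(|\widetilde p_N-q|\ge\sigma/2)\,dq\ge c_2\sigma.$$
Since $\sigma\le1/6$, the interval $[1/4,3/4]$ contains at least $1/(12\sigma)$ non-overlapping intervals of length $3\sigma$. Summing over them proves (a).

**(b) (Upper bound.)** By Lemma 8, it is enough to show that
$$\Delta_p\big(x[N^{-1}+\rho_N(\lambda)]\big)\to0\ \text{ in probability as }x\to\infty,\text{ uniformly in }N. \tag{7}$$

*Case 1: $\Gamma\le N$.* Write $\rho=\rho_N(\lambda)$. There is nothing to prove if $\rho=1$. Otherwise $\lambda\rho G'(\rho)=1$, and in particular $\rho<t_N\le\min\{p,1-p\}$.

Let $\mathcal S$ consist of the pairs with $|I_e|\le\rho$, and $\mathcal L$ of the rest. By Lemma 4(i), the function $g(u)=-\mathbb E_p\log M_p^{\mathcal L}(p\pm u)$ satisfies $g(\rho)=\rho G'(\rho)=1/\lambda$ and
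$$g(u)-g(\rho)=G(u)-G(\rho)\ge\lambda^{-1}\log(u/\rho),\qquad\rho\le u\le1 .$$
Choose $\theta\in(0,1)$ with $\beta=(1-\theta)/\lambda>1$. By Lemma 7 and (1), outside an event of probability $C/y$, we have $\inf_sK^{\mathcal S}(p,s)\ge1/y$ and
$$M_p^{\mathcal L}(p\pm u)\ge e^{-y-2/\lambda}\quad(u\le\rho),\qquad M_p^{\mathcal L}(p\pm u)\le e^y(\rho/u)^\beta\quad(\rho\le u\le1).$$
Then (4) gives $\Delta_p(x\rho)\le Cye^{2y}x^{1-\beta}$ for $x\ge1$. Choosing first $y$ and then $x$ large proves (7).

*Case 2: $\Gamma>N$.* Choose $r_0$ so that displacements with $\|z\|\le r_0$ contribute exactly $N$ to $\Gamma$. Lemmas 6 and 7 both apply to the model restricted to pairs with $r_e\le r_0$. Use them with $\theta=1/2$, and apply (1) to the remaining pairs. Outside an event of probability $C/y$,
$$M_p(p\pm u)\le Cye^y\exp\big(-(Nu)^{1/3}/4\big),\qquad 1/N\le u\le1 .$$
With probability at least $1-2/y$, no vertex lies within horizontal distance $1/(yN)$ of $p$, and then $M_p=1$ on that range. For $1/y\le\min\{p,1-p\}$, these events imply
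$$\Delta_p(x/N)\le Cy^2e^y\int_x^\infty e^{-w^{1/3}/4}\,dw,\qquad x\ge1.$$
This proves (7). ∎

**Remark.** In a regular model we obtain the following two tests:
$$\begin{aligned}&\rho_N(\lambda)\not\to0\text{ for some }\lambda>1&&\Longrightarrow\quad\text{not estimable},\\&\rho_N(\lambda)\to0\text{ for some }\lambda<1&&\Longrightarrow\quad\text{estimable}.\end{aligned} \tag{8}$$
The first follows from (a) and dominated convergence. For the second, $M_{1/2}(s)=1/K(1/2,1/2)$ when $|s-1/2|>1/4$, so $S_N\ge1/(2\Delta_{1/2}(1/4))$. Then (7) gives $S_N\to\infty$, and Theorem 3 applies. The proof of that theorem does not use (8).

## 5 Proof of Theorem 2

The idea is that evidence placed at a single scale adds up, whereas the same evidence divided between two distant scales can be too weak at both.

For small $N$, let all the functions be zero. For large $N$, put $v_1=v_2=N^{-1/20}$ and $v_3=v_4=N^{-1/2}$, and consider the four ranges of distances
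$$\mathcal R_1=(v_1,2v_1],\quad\mathcal R_2=(2v_1,3v_1],\quad\mathcal R_3=(v_3,2v_3],\quad\mathcal R_4=(2v_3,3v_3].$$
Let $\varphi$ take the values $1,\frac45,\frac35,\frac12,\frac25,\frac15,0$ on the successive intervals
$$[0,v_3],\quad\mathcal R_3,\quad\mathcal R_4,\quad(3v_3,v_1],\quad\mathcal R_1,\quad\mathcal R_2,\quad(3v_1,\infty).$$
For $\mathcal J\subset\{1,2,3,4\}$, define
$$\psi^{\mathcal J}=\varphi-\sum_{j\in\mathcal J}\eta_j\mathbf 1_{\mathcal R_j}.$$
Then $G=\sum_{j\in\mathcal J}G_j$, where $G_j$ is the contribution of $\mathcal R_j$. Choose $\eta_j>0$ so that
$$G_j(1)=\tfrac35\log(1/v_j)=\begin{cases}0.03\log N,&j=1,2,\\0.3\log N,&j=3,4.\end{cases}$$
Since $G_j(1)\asymp N^2v_j^3\eta_j^2$ for small $\eta_j$, this is possible with $\eta_j\to0$. So for large $N$ all these models are regular and all the functions are nonincreasing. Each $G_j$ is constant on $[3v_j,1]$, and $G_j'(0)\le CG_j(1)/v_j$.

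The number $\rho_N(\lambda)$ maximizes $f(u)=u\exp(\lambda[G(1)-G(u)])$, and $f(1)=1$.

*The sets $\{1,2\}$ and $\{3,4\}$.* Let $v$ be the common scale of the two ranges, and take $\lambda=0.9$. For a small fixed $\delta>0$,
$$f(\delta v)\ge\delta\,v^{\,1-1.08(1-C\delta)}\to\infty,$$
whereas $f\le1$ on $[3v,1]$. Hence $\rho_N(0.9)\le3v\to0$, and both models are estimable by (8).

*The sets $\{1,3\}$ and $\{2,4\}$.* Take $\lambda=1.25$. On $[0,3v_3]$ we have $f\le3N^{-0.5+0.4125}$. On $[3v_3,3v_1]$ we have $f\le3N^{-0.05+0.0375}$. On $[3v_1,1]$ we have $f(u)=u$. Hence $\rho_N(1.25)=1$ for all large $N$.

At every distance $r$, the two values $\psi^{\{1,2\}}(r),\psi^{\{3,4\}}(r)$ are the same, up to order, as $\psi^{\{1,3\}}(r),\psi^{\{2,4\}}(r)$. Therefore
$$\Phi_N(\varphi,\psi^{\{1,2\}})+\Phi_N(\varphi,\psi^{\{3,4\}})=\Phi_N(\varphi,\psi^{\{1,3\}})+\Phi_N(\varphi,\psi^{\{2,4\}}).$$
For each $N$, let $\psi_N$ be the function giving the smaller term on the left, and $\psi_N'$ the one giving the larger term on the right. The required inequality follows. The estimates on $\rho_N$ hold for either choice at each $N$, so (8) shows that $(\varphi_N,\psi_N)$ is estimable and $(\varphi_N,\psi_N')$ is not. ∎

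**Remark (Two-point comparisons do not suffice).** In the models $\{1,3\}$ and $\{2,4\}$ we have $\Gamma\asymp N^{1/2}\log N\le N$. Fix $p$, and let $|q-p|\ge3N^{-1/2}$. Lemma 7 gives $M_p(q)\to0$ under $\mathbb P_p$. Since $M_p(q)$ is the likelihood ratio of $q$ against $p$ for part of the data, the two boundaries can be distinguished with vanishing error. Yet no estimator is consistent.

## 6 Proof of Theorem 3

For $0<\eta\le1/4$, let $K^{\le\eta}$ be $K$ restricted to pairs with $r_e\le\eta$, and put
$$H_N(\eta)=N^2\int_\eta^{1/4}h(r)\,dr,\qquad S_N^\eta=\int_0^\eta K^{\le\eta}(1/2,1/2+u)\,du .$$
We first show that distant pairs carrying bounded information cannot be the reason that $S_N$ diverges.

**Lemma 10 (Removing distant pairs).** *Fix $\eta$. If $H=H_N(\eta)$ is bounded and $S_N\to\infty$ in $\mathbb P_{1/2}$-probability, then so does $S_N^\eta$. The same holds along any subsequence.*

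*Proof.* Work under $\mathbb P=\mathbb P_{1/2}$, and suppose that $\mathbb P(S_N^\eta\le C_0)\ge c_0>0$ for infinitely many $N$. Call a pair *distant* if it covers $1/2$ and $r_e>\eta$. Call it *strong* if, in addition, $h(r_e)>1/2$.

For $\mathcal V\subset[N]$, let $E(\mathcal V)$ be the event that, after the vertices of $\mathcal V$ are deleted:

- there is no strong pair;
- the sum of $h(r_e)$ over distant pairs is at most $C_1$;
- the recomputed value of $S_N^\eta$ is at most $C_1$.

Let $\mathcal V_*$ be the set of left vertices of strong pairs. The sum of $h(r_e)$ over all distant pairs has mean at most $CH$. Apply Markov's inequality to this sum, and (1) to the pairs with $r_e\le\eta$ that meet $\mathcal V_*$. For large $C_1$, this gives $\mathbb P(E(\mathcal V_*))\ge c_0/2$.

Now fix $\mathcal V$, and condition on the locations of the other vertices and the indicators among them. If $\mathcal V_*=\mathcal V$, then each vertex of $\mathcal V$ forms a strong pair with a vertex outside $\mathcal V$. These events are conditionally independent, and each has probability at most
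$$N\int_\eta^{1/4}2h(r)\,2\pi r\,dr\le\pi H/N.$$
On the other hand, with probability $2^{-|\mathcal V|}$ all vertices of $\mathcal V$ have first coordinate outside $(1/4,3/4)$. In that case $E(\mathcal V)$ implies $E(\emptyset)$. Consequently,
$$\frac{c_0}2\le\sum_{\mathcal V}\Big(\frac{\pi H}N\Big)^{|\mathcal V|}\mathbb P(E(\mathcal V))\le\sum_{\mathcal V}\Big(\frac{2\pi H}N\Big)^{|\mathcal V|}\mathbb P(E(\emptyset))\le e^{2\pi H}\,\mathbb P(E(\emptyset)).$$

The event $E(\emptyset)$ does not involve the indicators of distant pairs. On it, the product of $1-h(r_e)$ over those pairs is at least $e^{-2C_1}$. Apply Lemma 5(iii) to them, in decreasing order of right endpoint. With conditional probability at least $e^{-4C_1}/4$, their contribution to $K(1/2,s)$ is at most $4e^{4C_1}$ for all $s>1/2$. Thus $S_N\le4e^{4C_1}(C_1+1)$ with probability bounded away from zero, a contradiction. ∎

**(a)** Fix $p$ and $\varepsilon>0$. By Lemma 8, it suffices to show that every subsequence has a further subsequence along which $\Delta_p(\varepsilon)\to0$ in probability. We may therefore assume either that $H_N(\eta_0)\to\infty$ for some $\eta_0$, or that $H_N(\eta)$ is bounded for each $\eta$. Decreasing $\varepsilon$, we also assume $\varepsilon\le\min\{p,1-p,1/4\}$, and in the first case $\varepsilon\le\eta_0$.

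Let $\mathcal S$ consist of the pairs with $r_e\le\varepsilon$, and $\mathcal L$ of the rest. Write $H=H_N(\varepsilon)$. Lemmas 5(ii) and 4(i) give
$$\mathbb P_p\Big(\inf_{|s-p|\le u}M_p^{\mathcal L}(s)<\tfrac14\Big)\le CuH. \tag{9}$$

*Case 1: $H\to\infty$.* Use (9) with $u=H^{-2}$ and (1) with $y=H$. With probability tending to one, the denominator in (4) is at least $H^{-3}/4$.

For the numerator, let $U$ be the sum of $h(r_e)$ over the pairs in $\mathcal L$ that cover $p$ but not $p+\varepsilon$. Restricting to displacements with $\varepsilon/4<z_1<\varepsilon/2$ in Lemma 4(i) shows that $\mathbb EU\ge cH$. By Lemma 4(ii),
$$\frac{\operatorname{Var}U}{(\mathbb EU)^2}\le C\Big(\frac1H+\frac1N\Big)\to0.$$
Lemma 5 gives $\mathbb E_p[M_p^{\mathcal L}(p+\varepsilon)^{1/2}\mid X]\le e^{-U}$. So $M_p^{\mathcal L}(p+\varepsilon)\le e^{-cH}$ with probability tending to one.

Now apply (1) to the pairs covering both $p$ and $p+\varepsilon$, and argue in the same way on the left. With probability tending to one, the numerator in (4) is at most $He^{-cH}$. Hence $\Delta_p(\varepsilon)\to0$.

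*Case 2: every $H_N(\eta)$ is bounded.* The numerator in (4) has mean at most one. Fix $\eta\le\varepsilon$. Apply (9) with $u=\eta$, and (1) with $y=1/\eta$ to the pairs with $\eta<r_e\le\varepsilon$. Outside an event of probability $C\eta H+2\eta$, the denominator is at least
$$\frac\eta4\min_\pm\int_0^\eta K^{\le\eta}(p,p\pm u)\,du .$$
By translation and reflection, each of these two integrals has the law that $S_N^\eta$ has under $\mathbb P_{1/2}$. Both tend to infinity by Lemma 10. Letting $N\to\infty$ and then $\eta\to0$ proves (a).

**(b) (Converse.)** Pass to a subsequence along which $\mathbb P_{1/2}(S_N\le C_0)\ge c_0>0$. We claim that, for some $C$ and every $q\in(0,1)$,
$$\mathbb P_q\Big(\int_q^1K(q,s)\,ds\le C\Big)\ge c_0/2. \tag{10}$$
To see this, shift all first coordinates by $q-1/2$ modulo one. Every retained pair that covers $q$ after the shift covered $1/2$ before it, with the same displacement. We may therefore give these pairs the same indicators in the two models. The second inequality of (1), applied to the other pairs covering $1/2$, proves (10).

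Let $\mathbb Q$ be the law under which every indicator has conditional mean $\varphi(r_e)$. Apply Lemma 9 to the family of all pairs, with $J_1=[1/16,1/8]$, $J_2=[7/8,15/16]$ and $C_1=16C$. By (10), $\mathbb Em_i\ge c_0/2$. So the event $F_i=\{m_i\ge c_0/4\}$ has probability at least $c_0/4$.

The events $F_1$ and $F_2$ depend only on the unlabelled points in the strips $[0,3/8]\times[0,1]$ and $[5/8,1]\times[0,1]$, respectively. Given the numbers $n_1,n_2$ of points in these strips, the two configurations are independent, and the law of each depends only on its own count. Choose a constant $y$ with $\mathbb P(|n_i-3N/8|>y\sqrt N)\le c_0/8$. For large $N$ and integers $j_1,j_2$ within $y\sqrt N$ of $3N/8$, Stirling's formula gives
$$\mathbb P(n_1=j_1,n_2=j_2)\ge c/N\ge c'\,\mathbb P(n_1=j_1)\,\mathbb P(n_2=j_2).$$
Thus $\mathbb P(F_1\cap F_2)\ge c'(c_0/8)^2$.

Given $X$, the variables $Z_1,Z_2$ are independent under $\mathbb Q$. Lemma 9 therefore gives $\mathbb E_{\mathbb Q}\min\{Z_1,Z_2\}\ge c$. As $\mathbb P_q\ge L(q)\,\mathbb Q$ in the sense of measures, every estimator satisfies
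$$16\int_{J_1}\mathbb P_q(\widetilde p_N>\tfrac12)\,dq+16\int_{J_2}\mathbb P_q(\widetilde p_N\le\tfrac12)\,dq\ge c .$$
For a consistent estimator the left side would tend to zero, by dominated convergence. ∎

## 7 Consequences and outlook

We say that the *optimal error has order* $\varepsilon_N$ if both conclusions of Theorem 1 hold for large $N$ with $\varepsilon_N$ in place of $N^{-1}+\rho_N(\lambda)$, with constants that may depend on the sequence of models.

**Corollary 11 (Special cases).**

*(a) (Flipped edges.) In the model of [1], suppose that $t_N=\max\{R_N,R_N'\}\to0$ and $N^2b_N\to\infty$. Flip every indicator independently with a known probability $\nu_N>0$, where $\sup_N\nu_N<1/2$. Put*
$$\kappa_N=(1-2\nu_N)\log\frac{1-\nu_N}{\nu_N},\qquad\tau=\liminf_{N\to\infty}\frac{2N^2b_N\kappa_N}{3\log(1/t_N)} .$$
*The model is estimable if $\tau>1$, and is not estimable if $\tau<1$. If $\nu_N$ is constant and $\tau>1$, the optimal error has order $1/N+1/(N^2a_N)$.*

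*(b) (Power-law decay.) Fix $\beta>0$ and $\gamma\in(0,1)$, and let*
$$\varphi(r)=\min\{\tfrac12,\beta N^{-2}r^{-3}\}\,\mathbf 1\{r\le\tfrac14\},\qquad\psi=\gamma\varphi,\qquad\xi=2\beta(\gamma\log\gamma-\gamma+1).$$
*If $\xi<1$, the model is not estimable. If $\xi>1$, it is estimable, and the optimal error on $[1/4,3/4]$ has order $N^{-2/3}$.*

*Proof.* (a) We drop the index $N$ and work under $\mathbb P_{1/2}$. The half-annulus of retained displacements has area $\pi a/2$, and the integral of $z_1$ over it is $2b/3$. Also $ta\le b\le\frac32ta$. So the expected number of retained pairs covering $1/2$ is $\mu\sim\frac23N^2b$.

For small fixed $\delta\ge0$, put $T_\delta=\log K(1/2,1/2+\delta t)$. Given $X$, its terms are independent, with mean $\kappa$ and variance at most $C\kappa^2$. Lemma 4 gives
$$(1-C\delta)\mu\kappa\le\mathbb ET_\delta\le\mu\kappa,\qquad\operatorname{Var}T_\delta\le C\mu\kappa^2(1+Na).$$
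Here $(1+Na)/\mu\le1/\mu+C/(Nt)\to0$, because $N^2t^3\ge N^2b\to\infty$. Thus $T_\delta/\mathbb ET_\delta\to1$ in probability. By (1), with probability at least $1-4/y$,
$$\delta t\,e^{T_\delta}/y\ \le\ S_N\ \le\ \tfrac12+y\,t\,e^{T_0}.$$
If $\tau>1$, the left side diverges for small $\delta>0$. If $\tau<1$, then $te^{T_0}\to0$ in probability along a subsequence. Theorem 3 gives both assertions about estimability.

For constant $\nu$ the model is regular, with $\Gamma\asymp N^2a$ and $G(t)=G(1)=\mu\kappa\asymp\Gamma t\to\infty$. By concavity, $c\Gamma u\le G(u)\le\Gamma u$ on $[0,t]$. So the maximum of $ue^{-\lambda G(u)}$ on $[0,t]$ has order $1/\Gamma$, and it is attained only at points of that order. If $\lambda\tau>1$, the maximum on $[t,1]$ is
$$e^{-\lambda G(t)}\le te^{-cG(t)}=o(1/\Gamma).$$
Hence $\rho_N(\lambda)\asymp1/(N^2a)$ for all $\lambda$ near $1$, and Theorem 1 applies.

(b) The model is regular, and $k=(\gamma\log\gamma-\gamma+1)\varphi+O(\varphi^2)$. Also $\Gamma\asymp N^{2/3}$. Since $\int_{z_1>u}\|z\|^{-3}dz=2/u$, for each $\delta>0$ there is $y$ such that, for large $N$,
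$$|uG'(u)-\xi|\le\delta\qquad\text{for }yN^{-2/3}\le u\le1/y .$$
Below this range $G$ is bounded, so $ue^{-\lambda G(u)}\asymp u$. Above it $G'$ is bounded, so $ue^{-\lambda G(u)}$ varies by a bounded factor. Inside it, for small $\delta$, this function decreases at a power rate if $\lambda\xi>1$, and increases at a power rate if $\lambda\xi<1$. Thus $\rho_N(\lambda)\asymp N^{-2/3}$ in the first case and $\rho_N(\lambda)\asymp1$ in the second. Apply Theorem 1 and (8). ∎

Part (a) measures how much noise the theorem of [1] tolerates when $t_N\to0$. The condition $N^2b_N\to\infty$ remains sufficient if $\nu_N\le t_N^c$ for some $c>0$. With fixed noise it is no longer sufficient, but above the new threshold the rate of [1] is still attained and cannot be improved. For example, take $R_N'=0$ and $R_N^3=\zeta N^{-2}\log N$, with $\nu$ and $\zeta$ fixed. The model is estimable for $\zeta>1/\kappa$ and not for $\zeta<1/\kappa$.

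We end with two questions.

**Rates at the threshold.** Theorem 3 decides consistency in every case. Theorem 1 leaves the rate open when $\rho_N(\lambda)$ changes order at $\lambda=1$, and it does not cover unbounded likelihood ratios. Is the bound of Lemma 8 sharp in those cases too?

**Unknown rules.** Our lower bounds remain valid when $\varphi$ and $\psi$ are unknown, but $\widehat p_N$ uses both functions. It would be useful to know how much more signal is needed if they are only known to be nonincreasing.
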